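# Sharp Approximation Thresholds for Local Computation of Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bin packing problem, items of sizes $a_1,\ldots,a_n\in(0,1]$ are to be placed in as few unit bins as possible. Known sublinear algorithms estimate how many bins are needed. We ask how much of the list must be read to tell which bin a given item goes to. A *local algorithm* answers each such query separately, with shared random bits and no memory, and its answers must always form a feasible packing. We count only probes to the list, and we measure the expected number of bins.

For lists of known total size $s$ and any constant $\tau>0$, we give a local algorithm of asymptotic ratio $1+\frac{\ln 2}{2}+\tau$ whose expected number of probes, averaged over the items, is constant. If $s\to\infty$ and $s=o(n)$, no algorithm with $o(n/s)$ average probes has ratio below $1+\frac{\ln2}{2}=1.3465\ldots$, while $O(n/s)$ probes give ratio $1+\tau$. If every query is limited to $q$ probes and $3\le s\le n/q$, the best ratio is $\Theta(\sqrt{n/(sq)})$.

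When the total size is unknown, the threshold rises to the constant $1.3871\ldots$ of fully dynamic bin packing. It can be approached with $O(\log n)$ average probes and $O(\log n)$ extra bins, and every constant ratio then needs $\Omega(\log n)$ average probes.

## 1. Introduction

An instance of bin packing is a list of sizes $a_1,\ldots,a_n\in(0,1]$, and a solution distributes the items among unit bins. Fernandez de la Vega and Lueker [11] showed that a nearly optimal packing can be found in linear time. The optimal number of bins can be estimated faster. Batu, Berenbrink and Sohler [5] did so with weighted sampling, and Cormode and Veselý [9] estimated it in small space over a data stream.

Beigel and Fu [6] showed that under uniform sampling the complexity is governed by the total size $s=\sum_i a_i$. Their approximation scheme takes $O(\frac ns\log n\log\log n)$ time for fixed accuracy. They also introduced the class $\Sigma(s)$ of lists whose total size is exactly $s$. Even in this class, estimating the optimum within any constant factor below $2$ takes $\Omega(n/s)$ time.

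An estimate of the optimum does not tell the owner of an item where to put it. We study that question in the local computation model of Rubinfeld, Tamir, Vardi and Xie [16] and Alon, Rubinfeld, Vardi and Xie [2]. Local algorithms are known for load balancing and scheduling [14, 15] and, with weighted sampling, for knapsack [8]. We know of none for bin packing. As in the work of Yoshida, Yamamoto and Ito [17], our main cost measure is the expected number of probes averaged over all queries.

We show that the local complexity of $\Sigma(s)$ has a sharp threshold at the ratio
$$\rho=1+\frac{\ln2}{2}=1.3465\ldots .$$
Let $s\to\infty$ and $s=o(n)$. Every asymptotic ratio above $\rho$ is achieved with $O(1)$ average probes. Every ratio strictly between $1$ and $\rho$ takes $\Theta(n/s)$ average probes. Thus a $1.35$-approximate packing is accessible at constant average cost, although the optimum cannot be estimated within $1.99$ in $o(n/s)$ time. The two facts are compatible because a typical query does not learn how many bins are in use.

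The expected cost of item $i$ in our algorithm is $O(1+a_in/s)$, so the few large items are expensive. Some expensive queries are unavoidable: with a limit of $q\le n/s$ probes on every query, the best ratio is $\Theta(\sqrt{n/(sq)})$.

The closest earlier work concerns small items that must be packed before the large ones are known. Gutin, Jensen and Yeo [13] and Balogh, Békési, Galambos and Reinelt [4] proved a lower bound $\rho^*=1.3871\ldots$ for batched packing and for packing with restricted repacking. Their inputs consist of tiny items and equal items larger than $1/2$. Feldkord, Feldotto and Riechers [10] and Gupta, Guruganesh, Kumar and Wajc [12] matched $\rho^*$ for fully dynamic packing by leaving gaps of prescribed sizes above the small items. Inputs with a prescribed optimum have also been used in online lower bounds; see [3].

We borrow from these papers the shape of the hard inputs and the idea of prescribed gaps. The new ingredients are a family of gap profiles that exploits the total size, a procedure that fills such profiles with very few probes, and the probe lower bounds. We also show that knowledge of the total size is essential to the main result. Without it, the threshold is $\rho^*$, and the average cost of approaching it is $\Theta(\log n)$.

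Section 2 describes the model and the methods. Section 3 gives the procedure for small items. Section 4 states the main result, Theorem 8, and proves the matching lower bound. Section 5 treats large items, and Section 6 assembles the algorithms. Section 7 deals with worst case probes, and Section 8 with an unknown total size.

## 2. Models of Computation and Overview of Methods

**Definition 1.**

- For a list $S$, $Opt(S)$ is the least number of bins that hold $S$, and $\mathrm{size}(S)$ is the sum of its sizes.
- For a function $s=s(n)$ with $0<s\le n$, $\Sigma(s)$ is the class of lists of $n$ items with $\mathrm{size}(S)=s(n)$.
- For a real number $x$, $x^+=\max(x,0)$.

**Definition 2.** A *local algorithm* $A$ for a class of lists receives $n$, an index $i$, and a random string shared by all queries. It probes $a_i$, then probes other entries adaptively, and outputs the name of a bin. It keeps nothing from one query to the next. For every list in the class, with probability $1$, all queries halt and the items receiving any one name have total size at most $1$.

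- $A(S)$ is the number of different names given to the items of $S$.
- $q_i(S)$ is the expected number of probes of query $i$.
- $A$ uses $\bar q$ *average probes* if $\frac1n\sum_iq_i(S)\le\bar q$ for all $S$ in the class.
- $A$ uses $q$ *worst case probes* if no query on a list in the class makes more than $q$ probes.
- On a class whose lists have total size $\Theta(s)$ with $s\to\infty$, $A$ has *asymptotic ratio* $R$ if $E[A(S)]\le R\cdot Opt(S)+o(s)$ uniformly over the class.

An algorithm for $\Sigma(s)$ knows $s$. Computation and random bits are free. In our algorithms all ties are broken by fixed rules.

We use two standard facts about packings.

**(F1)** An optimal packing, or a First Fit packing, has at most one bin that is at most half full. Hence it packs a list $L$ into at most $2\,\mathrm{size}(L)+1$ bins.

**(F2)** If the items of $L$ larger than $\delta$ fit into $m$ bins, adding the others by First Fit shows that $Opt(L)\le\max\left(m,\frac{\mathrm{size}(L)}{1-\delta}+1\right)$.

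### 2.1. Overview of Our Method

The items are hashed into groups of constant expected total size, and each group has its own bins. A large item can afford to read its whole group. A small item can afford to read only a part of the group proportional to its size, and this part usually contains no large item.

Suppose that the small items leave a volume $W$ of the group unaccounted for. However the large items are packed, the $u$-th fullest of their bins has load at most $W/u$. The small items therefore leave gaps of these sizes. Larger items read more, account for more volume, and use a smaller $W$. We choose the gaps so that they only shrink as $W$ decreases, and no earlier decision has to be undone.

To prevent overflow, we split each group along a binary tree and give every node a proportional share of every bin. An item climbs the tree until it reaches a node that has room for it. Settling imbalances scale by scale is familiar from the matching of random points [1]. Here each step doubles the number of probes, and the main task is to show that long climbs are exponentially unlikely.

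### 2.2. Chernoff Bounds

We use the following special case of Bernstein's inequality.

**Theorem 3 (see [7]).** *Let $X$ be a sum of independent random variables with values in $[0,w]$. If $E[X]\le\nu$ and $0<\lambda\le\nu$, then each of $\Pr[X\ge E[X]+\lambda]$ and $\Pr[X\le E[X]-\lambda]$ is at most $e^{-\lambda^2/(3w\nu)}$.*

We also use $E|X-E[X]|\le\sqrt{\mathrm{Var}(X)}$. If $X$ is binomial with mean at most $\mu$, then $E[X^2]\le(\mu+1)^2$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ then satisfies
$$E[(1+X)\mathbf 1_{\mathcal E}]\le(2+\mu)\sqrt{\Pr[\mathcal E]}.\tag{1}$$

## 3. Adaptive Placement of Small Items

Throughout the paper $1/\epsilon$ is an integer at least $10$. An item is *small* if its size is at most $\epsilon$, and *large* otherwise. For a list in $\Sigma(s)$ put
$$M=\epsilon^{-5},\qquad N=\lceil(\rho+4\epsilon)M\rceil,\qquad g=\lceil s/M\rceil,\qquad D=\lceil\log_2(n/g)\rceil.\tag{2}$$
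Note that $N\le2M$ and $s/g\le M$. There will be $g$ groups, each with bins numbered $1,\ldots,N$.

**Definition 4.** For $W\in[0,M]$, the *allowance* of bin $u$ is
$$h_W(u)=\begin{cases}1-\min(1,W/u)&\text{if }u\le\min(M,2W),\\ 1&\text{otherwise.}\end{cases}$$

The next lemma is the source of the constant $\rho$.

**Lemma 5.** *Each $h_W(u)$ is nonincreasing in $W$, and $\sum_{u=1}^Nh_W(u)\ge M-W+4\epsilon M$.*

**Proof.** Monotonicity and the case $W=0$ are immediate. For $W>0$ put $T=\min(M,2W)\ge W$. Then
$$\sum_u(1-h_W(u))\le\int_0^T\min(1,W/x)\,dx=W+W\ln(T/W).$$
If $W\le M/2$, the last term is $W\ln2\le\frac{\ln2}2M$. If $W\ge M/2$, it is $W\ln(M/W)$. This function decreases on $[M/2,M]$, so it is again at most $\frac{\ln2}2M$. Subtracting from $N$ gives the bound. ∎

**Definition 6.**

- Each index independently receives a uniformly random *address*, consisting of a group in $\{1,\ldots,g\}$ and a string in $\{0,1\}^D$. Addresses are part of the shared random string.
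- A *node of depth $d$* consists of a group and a string of length $d$. It contains the indices of that group whose strings have this prefix. Each index lies in it with probability $2^{-d}/g$. The node of depth $0$ is the *root* of the group.
- Within a group, $Z_d$ is the node whose string is $0^d$.
- For a small item $i$, $d_i$ is the largest $d\le D$ with $a_i\le\epsilon2^{-d}$.
- For a node $B$ of depth $d$, $X(B)=2^d\sum a_j$, where the sum is over the small items $j\in B$ with $d_j\ge d$.

The value $X(Z_d)$ estimates the volume, per group, of the items with $d_j\ge d$. All nodes of depth $d$ in a group use this same estimate. We first describe the procedure for a whole group.

**Algorithm Place-Small-Items$(G)$**

Input: a group $G$.

Steps:

1. For $d=D,D-1,\ldots,0$ do steps 2 and 3.
2. Let $W_d:=\left(M-\max_{d\le e\le D}X(Z_e)\right)^+$.
3. For each node $B$ of depth $d$, take its unplaced small items $i$ with $d_i\ge d$ in order of index. Put $i$ into the first bin $u$ such that
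$$a_i+(\text{total size of the items of $B$ already in bin }u)\le2^{-d}h_{W_d}(u).$$
If there is no such bin, $B$ *rejects* $i$.

**End of Algorithm**

**Lemma 7.** *Place-Small-Items has the following properties.*

1. *The small items placed in bin $u$ have total size at most $h_{W_0}(u)$.*
2. *For $t\ge1$, a given small item is rejected at least $t$ times with probability at most $(\epsilon/16)^t$.*
3. *The outcome for a small item $i$ can be computed with $O(1+\epsilon^{-6}a_in/s)$ expected probes. If the root rejects $i$, these probes cover its whole group.*
4. *If $Y$ is the total size of the large items in a given group, then $E[(Y-W_0)^+]\le2\sqrt M$.*

**Proof.**

*Statement 1.* We show that after a node $B$ of depth $d$ is processed, its items occupy at most $2^{-d}h_{W_d}(u)$ of bin $u$. Before $B$ is processed, they occupy nothing if $d=D$. Otherwise, by induction, they occupy at most $2\cdot2^{-d-1}h_{W_{d+1}}(u)$. This is at most $2^{-d}h_{W_d}(u)$, by Lemma 5 and $W_d\le W_{d+1}$. Step 3 preserves the bound. The case $d=0$ is the statement.

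*Statement 2.* Condition on the address of item $i$, and let $B_d$ be its node of depth $d$. Let $X'$ denote $X$ with the contribution of $i$ omitted. The variables $X'(B_d)$ and $X'(Z_d)$ have the same mean $\mu'_d\le s/g\le M$.

**Claim 7.1.** If $B_d$ rejects $i$, then $X'(B_d)>\mu_d'+\epsilon M$ or $X'(Z_d)<\mu_d'-\epsilon M$.

*Proof.* Let $L_u$ be the size of the items of $B_d$ in bin $u$ at the moment of rejection. Since $2^da_i\le\epsilon$, we have $2^dL_u>h_{W_d}(u)-\epsilon$ for all $u$. Every item $j$ counted in $L_u$ has $j\ne i$ and $d_j\ge d$. By Lemma 5 and $N\le2M$,
$$X'(B_d)\ge2^d\sum_uL_u>M-W_d+2\epsilon M\ge\min(M,X'(Z_d))+2\epsilon M.$$
If $X'(Z_d)\ge\mu'_d-\epsilon M$, the right side is at least $\mu_d'+\epsilon M$. ∎

The events at different depths are dependent. We handle this by adding the variables over the depths.

**Claim 7.2.** Let $K$ be a set of $k\ge1$ depths. The probability that $X'(B_d)>\mu_d'+\epsilon M$ for all $d\in K$ is at most $e^{-k\epsilon M/6}$. So is the probability that $X'(Z_d)<\mu_d'-\epsilon M$ for all $d\in K$.

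*Proof.* The variable $\sum_{d\in K}X'(B_d)$ is a sum of independent contributions, one for each small item $j\neq i$. Whatever $k$ is, item $j$ contributes at most $\sum_{d\le d_j}2^da_j\le2\epsilon$. Apply Theorem 3 with $w=2\epsilon$, $\nu=kM$ and $\lambda=k\epsilon M$. The argument for $Z_d$ is the same. ∎

An item rejected $t$ times is rejected at depths $d_i,\ldots,d_i-t+1$. One alternative of Claim 7.1 holds at $t/2$ or more of these depths. A union bound over the alternative and the set of depths gives probability at most
$$2\cdot2^te^{-t\epsilon M/12}\le\left(4e^{-\epsilon^{-4}/12}\right)^t\le(\epsilon/16)^t.$$

*Statement 3.* Since $Z_e\subseteq Z_d$ for $e\ge d$, all decisions at $B_d$ and its descendants are determined by the entries in $B_d\cup Z_d$. The query reads these entries for $d=d_i,d_i-1,\ldots$, until $i$ is placed or the root rejects it.

Put $\lambda=n2^{-d_i}/g$. Depth $d_i-t$ is reached with probability at most $16^{-t}$. Given the address of $i$, the number of other entries in $B_{d_i-t}\cup Z_{d_i-t}$ is binomial with mean at most $2^{t+1}\lambda$. By (1), the expected number of probes is at most
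$$\sum_{t\ge0}(2+2^{t+1}\lambda)4^{-t}=O(1+\lambda).$$
If $d_i=D$, then $\lambda\le1$. Otherwise $2^{-d_i}<2a_i/\epsilon$, and so $\lambda\le2\epsilon^{-6}a_in/s$.

*Statement 4.* Let $\mu_d=E[X(Z_d)]$. We have $\mu_d\le\mu_0$ and $E[Y]+\mu_0=s/g\le M$. Therefore
$$Y-W_0\le Y+\max_dX(Z_d)-M\le|Y-E[Y]|+\max_d|X(Z_d)-\mu_d|.$$
Here $\mathrm{Var}(Y)\le M$, and
$$E\left[\max_d|X(Z_d)-\mu_d|^2\right]\le\sum_d\mathrm{Var}(X(Z_d))\le\sum_{j\text{ small}}\frac{a_j}g\sum_{d\le d_j}2^da_j\le2\epsilon M.$$
Hence $E[(Y-W_0)^+]\le\sqrt M+\sqrt{2\epsilon M}\le2\sqrt M$. ∎

## 4. Main Results

The following theorem is proved in Section 6.

**Theorem 8 (Main).** *For every $\tau\in(0,1)$ there is a local algorithm $A$ for $\Sigma(s)$ such that every list $S$ in the class satisfies*
$$E[A(S)]\le Opt(S)+\left(\frac{\ln2}2+\tau\right)s+O(\tau^{-5})\le(\rho+\tau)\,Opt(S)+O(\tau^{-5})$$
*and $q_i(S)=O(1+\tau^{-6}a_in/s)$ for all $i$. In particular, $A$ uses $O(\tau^{-6})$ average probes.*

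For the lower bound, we show that an algorithm with few probes packs tiny items in essentially the same way whatever the large items are.

Let $v=v(n)\to\infty$ with $v=o(n)$, and put $\gamma=v/n$. An *$(m,\ell)$-list* has $m$ items of size $\ell$ and $n-m$ items of size $\gamma$, in any order.

**Lemma 9.** *Let $A$ be a local algorithm with $o(n/v)$ average probes on some class. There is a nonincreasing function $f\ge0$ on $(0,1]$ with the following property. Suppose that $m/v\to\kappa<\infty$ and $\ell\to1-y$, where $0\le y<1/2$. Suppose also that for large $n$ all $(m,\ell)$-lists belong to the class and satisfy $E[A(S)]\le(c+o(1))v$ for a constant $c$. Then*
$$f(z)\le c-\kappa\quad\text{for all }z>y,\qquad\text{and}\qquad\int_0^1f(z)\,dz\ge1.$$

**Proof.** Let $A$ use $\bar q=o(n/v)$ average probes, and put $q=\lceil\sqrt{\bar qn/v}\,\rceil$. Then $\bar q/q\to0$ and $qv/n\to0$.

The *blank run* of query $i$ answers every probe with $\gamma$. For a name $\beta$, let $\lambda_\beta$ be $\gamma$ times the number of blank runs that halt within $q$ probes and output $\beta$. Define
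$$F(z)=E\,|\{\beta:\lambda_\beta>z\}|,\qquad f(z)=\limsup_{n\to\infty}F(z)/v.$$
These functions do not depend on $m$ or $\ell$. Since $\sum_\beta\lambda_\beta\le v$, we have $F(z)/v\le1/z$.

Let $S$ be the $(m,\ell)$-list whose items of size $\ell$ occupy a uniformly random $m$-set $T$. Let $U$ be the set of queries on $S$ that probe a position in $T$ or make more than $q$ probes. A query follows its blank run until it probes $T$, so it does this within its first $q$ probes with probability at most $qm/n$. Together with Markov's inequality, this gives
$$\gamma E|U|\le v\,(qm/n+\bar q/q)=o(v).$$
Every item outside $U$ has size $\gamma$ and receives the name output by its blank run.

Fix $z>y$ and put $\eta=(z-y)/2$. There are at most $\gamma|U|/\eta$ names $\beta$ for which the indices in $U$ contribute more than $\eta$ to $\lambda_\beta$. Every other name with $\lambda_\beta>z$ receives items of size $\gamma$ totalling more than $y+\eta$. For large $n$, such a bin has no room for an item of size $\ell$. The items of size $\ell>1/2$ lie in distinct bins. Thus $E[A(S)]\ge m+F(z)-o(v)$, which gives $f(z)\le c-\kappa$.

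Now fix any $\eta\in(0,1)$. In a nonempty bin $\beta$, the items outside $U$ have total size at most
$$\min(1,\lambda_\beta)\le\eta+\int_\eta^1\mathbf 1[\lambda_\beta>z]\,dz.$$
Summing over the nonempty bins and taking expectations gives $v-o(v)\le\eta E[A(S)]+\int_\eta^1F$. On $[\eta,1]$ we have $F/v\le1/\eta$, so the reverse Fatou lemma gives $1\le\eta c+\int_\eta^1f$. Let $\eta\to0$. ∎

**Theorem 10.** *Let $s\to\infty$ and $s=o(n)$. If a local algorithm for $\Sigma(s)$ has asymptotic ratio $R$ and uses $o(n/s)$ average probes, then $R\ge\rho$.*

**Proof.** Apply Lemma 9 with $v=s/2$. For fixed $y\in(0,1/2)$ take
$$m=\lfloor v/(1-y)\rfloor,\qquad\ell=\gamma+v/m.$$
Then $\ell\to1-y$, and every $(m,\ell)$-list has total size exactly $n\gamma+v=s$. Since $m\le s$, (F2) shows that its optimum is at most $(2+o(1))v$.

We may therefore take $c=2R$ and $\kappa=1/(1-y)$. Letting $y$ increase to $\min(z,1/2)$ gives $f(z)\le2R-1/(1-\min(z,1/2))$. Hence
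$$1\le\int_0^1f\le2R-\int_0^{1/2}\frac{dz}{1-z}-1=2R-\ln2-1,$$
and $R\ge\rho$. ∎

## 5. Packing Large Items

Take an optimal packing of the large items of a group. We call the contents of one of its bins a *bundle*. Let $m$ be the number of bundles and $Y$ their total size. By (F1), every bundle except possibly the lightest has size more than $1/2$.

**Algorithm Fit-Large-Items$(G,W)$**

Input: a group $G$ and a number $W\in[0,M]$.

Steps:

1. While the remaining bundles have total size more than $W$, move the heaviest one to a new bin.
2. Sort the remaining bundles from heaviest to lightest.
3. Put the $u$-th of them into bin $u$ if $u\le\min(M,2W)$, and into a new bin otherwise.

**End of Algorithm**

**Lemma 11.** *Fit-Large-Items adds at most $1-h_W(u)$ to bin $u$. It opens at most $(m-M)^++2(Y-W)^++2$ new bins.*

**Proof.** After step 1 the bundles have total size at most $W$. The $u$-th has size at most $\min(1,W/u)$, which proves the first assertion.

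Suppose step 1 moves $k\ge1$ bundles. The first $k-1$ each exceed $1/2$, and their removal leaves more than $W$. Thus $k\le2(Y-W)^++1$. The number of remaining bundles is at most $m$ and at most $\lfloor2W\rfloor+1$. So step 3 opens at most $(m-M)^++1$ bins. ∎

The next lemma applies the linear grouping of [11] to a random group. It holds for every positive integer $g$.

**Lemma 12.** *Let $\mathrm{size}(S)=s$. Suppose that each item belongs to a group $G$ with probability $1/g$, and that no two of these events are positively correlated. Then the number $m$ of bundles of $G$ satisfies*
$$E[(m-Opt(S)/g)^+]\le2\epsilon s/g+\epsilon^{-4}.$$

**Proof.** Let $S$ have $n_L\le s/\epsilon$ large items; we may assume $n_L>0$. Put $k=\epsilon^{-2}$ and $t=\lceil n_L/k\rceil\le\epsilon s+1$. Sort the large items in nonincreasing order and cut them into runs $T_1,\ldots,T_r$ of $t$ items each, the last possibly shorter. Then $r\le k$. For $j<r$, let $y_j$ be the least size in $T_j$.

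The list with $t$ copies of each $y_j$ fits into $Opt(S)$ bins. Consider its linear program, with one variable for each way to fill a bin and one covering constraint for each $j$. A basic optimal solution has fewer than $k$ nonzero variables. Divide it by $g$ and round up. This gives at most $Opt(S)/g+k$ bins with at least $t/g$ slots for each $y_j$.

Put the items of $G\cap T_{j+1}$ into the slots for $y_j$. Give a separate bin to every item left over and to every item of $G\cap T_1$. Each $|G\cap T_j|$ has mean and variance at most $t/g$. The expected number of separate bins is therefore at most
$$t/g+k\sqrt{t/g}\le2t/g+k^2/4.$$
Finally, $k+2t/g+k^2/4\le2\epsilon s/g+k^2$. ∎

## 6. Full Local Algorithms for a Known Total Size

**Algorithm Local-Bin-Packing$(\tau,n,s,i)$**

Input: $\tau\in(0,1)$, the numbers $n$ and $s$, and an index $i$.

Output: the bin of item $i$, named by a group and a number.

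Steps:

1. Let $\epsilon:=1/\lceil10/\tau\rceil$ and set the parameters by (2). Probe $a_i$, and let $G$ be the group of $i$.
2. If $i$ is small, compute its outcome by statement 3 of Lemma 7. If it is placed in bin $u$, output $(G,u)$ and stop.
3. Read all of $G$. Run Place-Small-Items$(G)$ and then Fit-Large-Items$(G,W_0)$.
4. Pack the small items rejected by the root into further new bins of $G$ by First Fit.
5. Output the bin containing $i$.

**End of Algorithm**

**Proof of Theorem 8.** All queries in a group answer according to the single packing described by steps 3 and 4. It is feasible by statement 1 of Lemma 7 and by Lemma 11.

For small items the probe bound is statement 3 of Lemma 7. A large item makes at most $1+n/g\le1+\epsilon^{-6}a_in/s$ expected probes.

Let $L$ be the total size of the items rejected by the root of a group. By Lemma 11 and (F1), this group uses at most
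$$N+(m-M)^++2(Y-W_0)^++2L+3$$
bins. Since $M\ge s/g$ and $Opt(S)\ge s$,
$$(m-M)^+\le(m-Opt(S)/g)^++(Opt(S)-s)/g.$$
By statement 2 of Lemma 7, the expected sum of $L$ over all groups is at most $\epsilon s$. Now sum over the groups, using Lemma 12 and statement 4 of Lemma 7:
$$\begin{aligned}
E[A(S)]&\le Opt(S)-s+4\epsilon s+g\,(N+\epsilon M+4\sqrt M+3)\\
&\le Opt(S)-s+4\epsilon s+(\rho+6\epsilon)gM\\
&\le Opt(S)+(\rho-1+10\epsilon)s+2M.
\end{aligned}$$
The second line uses $4\sqrt M+4\le\epsilon M$. The third uses $gM\le s+M$ and $\rho+6\epsilon\le2$. Since $10\epsilon\le\tau$, the theorem follows. ∎

The barrier of Theorem 10 disappears once every item can afford to read its group.

**Theorem 13.** *For every $\tau\in(0,1)$ there is a local algorithm for $\Sigma(s)$ with $O(\tau^{-5}n/s)$ worst case probes and $E[A(S)]\le(1+\tau)Opt(S)+O(\tau^{-4})$.*

**Proof.** Use the same $\epsilon$, $M$ and $g$. Add dummy indices to reach $g\lceil n/g\rceil$ indices, and split them uniformly at random into $g$ equal groups. A query reads its group and packs it optimally into bins of that group. This takes at most $\lceil n/g\rceil=O(Mn/s)$ probes.

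The hypothesis of Lemma 12 holds, and $\mathrm{size}(G)$ has mean $s/g$ and variance at most $M$. By (F2) and $s\le Opt(S)$,
$$Opt(G)\le\frac{Opt(S)}g+\left(m-\frac{Opt(S)}g\right)^++\frac{2\epsilon s}g+2\left|\mathrm{size}(G)-\frac sg\right|+1.$$
Therefore
$$E[A(S)]\le Opt(S)+4\epsilon s+g(\epsilon M+2\sqrt M+1)\le Opt(S)+6\epsilon s+2\epsilon^{-4}.\qquad∎$$

## 7. Worst Case Probes

We now put the same limit on every query. The lower bound rests on the fact that only boundedly many items can safely choose one bin without seeing each other.

Fix the random string, a *background* list $S$, a size $x\in(0,1]$ and an integer $q\ge0$. For an index $i$, run query $i$ on $S$ with the $i$-th entry replaced by $x$. Let $P(i)$ be the set of positions read in its first $q$ probes. Call $i$ *quick* if the run halts within $q$ probes, and then let $\beta(i)$ be its output.

**Lemma 14.** *Suppose that more than $2q/x$ quick indices have the same output. Then there is a set $I$ of $\lfloor1/x\rfloor+1$ indices such that the algorithm overfills a bin on every list that equals $x$ on $I$ and agrees with $S$ on $\bigcup_{i\in I}P(i)\setminus I$.*

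**Proof.** Form a graph on these $K>2q/x$ indices by joining each $i$ to the other vertices in $P(i)$. Its average degree is at most $2q-2$. By Turán's theorem it has an independent set of size at least $K/(2q-1)>1/x$. Choose $I$ inside this set. On a list as described, every $i\in I$ repeats its run, so all these items choose one bin. ∎

**Theorem 15.** *Let $q\ge1$ be an integer and $3\le s\le n/q$. Among local algorithms for $\Sigma(s)$ with $q$ worst case probes, the best possible value of $\sup_SE[A(S)]/Opt(S)$ is $\Theta(\sqrt{n/(sq)})$. The upper bound is achieved by a deterministic algorithm.*

**Proof.** Since $s\le Opt(S)\le2s+1$, it suffices to show that $\Theta(\sqrt{ns/q})$ bins are sufficient and necessary.

*Upper bound.* Put $t=\lceil\sqrt{n/(sq)}\,\rceil$. Cut the list into blocks of $q$ consecutive entries, and let every $t$ consecutive blocks share one bin. A query reads its block. A block of total size $w\le1/t$ goes into the shared bin. Any other block is packed by First Fit into at most $2w+1\le(t+2)w$ bins of its own. The total is at most $\lceil n/(qt)\rceil+(t+2)s=O(\sqrt{ns/q})$.

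*Lower bound.* Put $m=\lfloor\frac14\sqrt{ns/q}\rfloor$. If $m<s$, the bound $A(S)\ge s$ suffices. So assume $m\ge s$, which gives $n\ge16qm^2/s\ge16qm$.

Let $\gamma=s/(2n)$ and $x=\gamma+s/(2m)\le1$. For an $m$-set $T$, let $S_T$ equal $x$ on $T$ and $\gamma$ elsewhere. These lists lie in $\Sigma(s)$. There are finitely many of them, so almost every random string gives a feasible packing on all of them. Fix such a string, and take $(\gamma,\ldots,\gamma)$ as the background.

Every index $i$ is quick, because some $T$ contains $i$ and avoids the rest of $P(i)$. Moreover, at most $2q/x\le4qm/s$ indices share an output. Otherwise the set $I$ of Lemma 14 has size at most $2m/s+1\le m$. It extends to an $m$-set $T$ that avoids the other probed positions, and a bin overflows on $S_T$.

Now choose $T$ uniformly. Call $i\in T$ *isolated* if no other member of $T$ lies in $P(i)$ or has the same value of $\beta$. Given $i\in T$, this fails with probability at most
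$$\left(q+\frac{4qm}s\right)\frac mn\le\frac{5qm^2}{sn}<\frac12.$$
An isolated item goes to bin $\beta(i)$, and these bins are distinct. Averaging over $T$ and the random string, some $S_T$ has $E[A(S_T)]\ge m/2$. ∎

Theorems 8, 10, 13 and 15 give the local counterpart of the hierarchy of [6].

**Corollary 16.** *Fix $b\in(0,1)$ and $c\ge0$, and consider local algorithms for $\Sigma(n^b)$. With $O(n^c)$ average probes, the infimum of the asymptotic ratios is $1+\frac{\ln2}2$ if $c<1-b$, and is $1$ if $c\ge1-b$. With $\lfloor n^c\rfloor$ worst case probes and $c\le1-b$, the best ratio is $\Theta(n^{(1-b-c)/2})$.*

## 8. Local Algorithms for an Unknown Total Size

Let $\rho^*=1.3871\ldots$ be the root in $(1,2)$ of $(R-1)\left(2+\ln\frac R{2(R-1)}\right)=1$. This is the constant of [4, 10, 12, 13]. Define $\Phi(0)=\rho^*$ and
$$\Phi(z)=\min\left(\rho^*,\frac{\rho^*-1}{\min(z,1/2)}\right)\qquad(0<z\le1).$$
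The equation for $\rho^*$ says exactly that $\int_0^1\Phi=1$.

### 8.1. Lower Bounds

**Theorem 17.** *Let $s\to\infty$ and $s=o(n)$. On the class of lists with total size in $[s,4s]$, a local algorithm with asymptotic ratio $R$ and $o(n/s)$ average probes has $R\ge\rho^*$.*

**Proof.** Apply Lemma 9 with $v=s$. The choice $m=0$, $\ell=1$ gives $f\le R$ everywhere.

For $y\in[1/4,1/2)$ take $m=\lfloor v/y\rfloor$ and $\ell=1-y$. For large $n$ the total size lies in $[v,v/y]$, and by (F2) the optimum is at most $(1+o(1))v/y$. So we may take $c=R/y$ and $\kappa=1/y$. It follows that $f(z)\le(R-1)/\min(z,1/2)$ for $z>1/4$.

Since $\Phi=\rho^*$ on $[0,1/4]$, the assumption $R<\rho^*$ would give $f<\Phi$ everywhere. This contradicts $\int_0^1f\ge1$. ∎

**Theorem 18.** *Let $R\ge1$ be a constant. A local algorithm with $E[A(S)]\le R\cdot Opt(S)+\sqrt n$ for all lists of $n$ items uses $\Omega(\log n)$ average probes.*

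**Proof.** Put $c=1/(432R)$, $J=\lfloor\frac18\log_2n\rfloor$ and $x_j=4^j/\sqrt n$ for $0\le j\le J$. For large $n$ all $x_j$ are at most $c$.

Give each index independently a *level*, equal to $j\in\{1,\ldots,J\}$ with probability $2^{-j-1}$ and to $0$ otherwise. In the list $S_j$, an index of level $l$ has size $x_l$ if $l\le j$, and size $x_0$ otherwise. The expected total size of $S_j$ is at most $2^j\sqrt n$. By (F1),
$$E[A(S_j)]\le3R\,2^j\sqrt n\qquad(1\le j\le J).\tag{3}$$

We show that the items of each level $j\ge1$ make $\Omega(cn)$ expected probes in total on $S_J$. Fix $S_{j-1}$, and fix a random string on which the algorithm is correct for all lists with entries in $\{x_0,\ldots,x_J\}$. Use the notation of Lemma 14 with background $S_{j-1}$, $x=x_j$ and $q=\lfloor c2^j\rfloor$. By that lemma, at most $2q/x_j$ quick indices share an output.

Call an index *open* if its entry in $S_{j-1}$ is $x_0$. Given $S_{j-1}$, the levels of the open indices are independent. Each equals $j$ with probability between $2^{-j-1}$ and $2^{-j}$, and is at least $j$ with probability at most $2^{1-j}$.

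Call an index $i$ of level $j$ *undisturbed* if no other index in $P(i)$ has level at least $j$. Given that $i$ has level $j$, this has probability at least $1-2c\ge3/4$. The query for an undisturbed index follows its background run for the first $q$ probes, on both $S_j$ and $S_J$.

For a quick index $i$ of level $j$, let $K_i$ count the quick indices of level $j$ with output $\beta(i)$. The conditional mean of $K_i-1$ is at most $2c/x_j$. By Markov's inequality, with conditional probability at least $1/2$ the index is undisturbed and $K_i\le1+8c/x_j\le9c/x_j$. Also, $A(S_j)$ is at least the sum of $1/K_i$ over the quick undisturbed indices.

Let $Q$ be the number of quick open indices. Removing the conditioning, we obtain
$$E[A(S_j)]\ge E[Q]\cdot2^{-j-1}\cdot\frac12\cdot\frac{x_j}{9c}=\frac{2^jE[Q]}{36c\sqrt n}.$$
By (3), $E[Q]\le n/4$.

The expected number of open indices is at least $n/2$, so in expectation at least $n/4$ of them are not quick. Each of these has level $j$ and is undisturbed with probability at least $\frac34 2^{-j-1}$. In that case its query on $S_J$ makes at least $q+1>c2^j$ probes. Level $j$ therefore contributes at least $3cn/32$ expected probes on $S_J$. Summing over the $J$ levels proves the theorem. ∎

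### 8.2. Numbering the Items of One Size Range

Without the total size, we treat each narrow range of small sizes separately. Its items need distinct slots, and the next lemma provides them.

**Lemma 19.** *Fix a range of sizes that contains an unknown number $r\ge1$ of the items. There is a local procedure that gives these items distinct positive integers, with $O(\epsilon^{-2}n/r)$ expected probes for each. The expected value of the largest integer given is at most $(1+O(\epsilon))r$.*

**Proof.** Use the tree of Definition 6 with one group and $D=\lceil\log_2n\rceil$. Write $|B|$ for the number of items of the range in node $B$. A node of depth $d$ *owns* the positive integers whose $d$ lowest binary digits, starting from the lowest, spell its string.

Put $k=\epsilon^{-2}$ and $\theta_0=r$. For $d\ge1$, put $\theta_d=(1+\epsilon)2^d|Z_d|$ if $|Z_d|\ge k$, and $\theta_d=0$ otherwise.

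Process the nodes from depth $D$ to depth $0$. At a node $B$ of depth $d$, each unnumbered item of the range in turn takes the least integer that is owned by $B$, is at most $\theta_d$, and is not held by an item of $B$, if there is one. The integers are distinct, because two nodes are either nested or own disjoint sets. Every item has an integer after the root is processed. A query climbs from depth $D$, reading its own node and $Z_d$ at depth $d$. It learns $r$ if it reaches the root.

*Probes.* Put $\lambda_d=r2^{-d}$. A node $B$ of depth $d\ge1$ owns at least $\lfloor\theta_d2^{-d}\rfloor$ integers up to $\theta_d$. It therefore leaves no item unnumbered if $|Z_d|\ge k$ and $|B|\le(1+\epsilon)|Z_d|$.

For $\lambda_d\ge2k$, these conditions follow from $|B|\le(1+\epsilon/3)\lambda_d$ and $|Z_d|\ge(1-\epsilon/3)\lambda_d$. Given the address of the queried item, each of these fails only if a binomial variable of mean at most $\lambda_d$ deviates by $\epsilon\lambda_d/3-1\ge\epsilon\lambda_d/4$. By Theorem 3, the query continues past depth $d$ with probability at most $2e^{-\lambda_d/(48k)}$.

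The mean number of entries to be read at depth $d$ is $O(\lambda_dn/r)$. By (1), the expected number of probes is
$$O(n/r)\Big(\sum_{\lambda_d<4k}\lambda_d+\sum_{\lambda_d\ge4k}\lambda_de^{-\lambda_d/(192k)}\Big)=O(kn/r).$$

*Largest integer.* It is at most $\max_d\theta_d\le(1+\epsilon)(r+\sum_d\Delta_d)$, where $\Delta_d=2^d(|Z_d|-\lambda_d)^+\,\mathbf 1[|Z_d|\ge k]$.

If $\lambda_d\ge k/6$, then $E[\Delta_d]\le r/\sqrt{\lambda_d}$. These bounds sum to $O(r/\sqrt k)=O(\epsilon r)$. If $\lambda_d<k/6$, then
$$E[\Delta_d]\le2^dE\big[|Z_d|\,\mathbf 1[|Z_d|\ge k]\big]=r\Pr[\mathrm{Bin}(r-1,2^{-d})\ge k-1]\le r\left(\frac{e\lambda_d}{k-1}\right)^{k-1}.$$
These bounds sum to at most $2^{2-k}r=O(\epsilon r)$. ∎

### 8.3. The Algorithm

Put $p=1/\epsilon$. A *rack* consists of bins $u=1,\ldots,\lfloor\rho^*p\rfloor$, where bin $u$ may hold small items up to
$$h(u)=\sup\{z\in[0,1]:p\Phi(z)\ge u\}.$$
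Its *gap* is $1-h(u)$. At most $p\Phi(z)$ bins of a rack have $h(u)>z$, and $\sum_uh(u)=\int_0^1\lfloor p\Phi\rfloor\ge p-1$.

This profile and the next lemma are, in substance, those of [10, 12]. We include a proof of the form we need.

**Lemma 20.** *Suppose a group has $V/p$ racks and $m$ bundles of total size $Y$. Put as many bundles as possible into distinct gaps, and the others into new bins. Then the racks and the new bins comprise at most $\rho^*\max(m,V+Y)+1$ bins.*

**Proof.** Set the lightest bundle aside at the cost of one bin. The others have sizes $\ell_1\ge\ell_2\ge\cdots>1/2$. Put $\Lambda=\max(m,V+Y)$. If all of them fit into gaps, there are at most $\rho^*V\le\rho^*\Lambda$ bins.

Otherwise, by the deficiency form of Hall's theorem, there is a $u$ such that the number of new bins is $u$ minus the number of gaps of size at least $\ell=\ell_u$. The total number of bins is then at most $u+V\Phi(1-\ell)$. Note that $u\le\Lambda$ and $V\le\Lambda-u\ell$.

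If $\rho^*\ell\ge1$, the total is at most $\rho^*(u\ell+V)\le\rho^*\Lambda$. If $\rho^*\ell<1$, it is at most
$$u+\frac{(\rho^*-1)(\Lambda-u\ell)}{1-\ell}=\frac{u(1-\rho^*\ell)+(\rho^*-1)\Lambda}{1-\ell}\le\rho^*\Lambda.\qquad∎$$

Cover the sizes in $(1/n,\epsilon]$ by $C=O(\epsilon^{-1}\log n)$ ranges $(x_j/(1+\epsilon),x_j]\cap(1/n,\epsilon]$, where $x_j=\epsilon(1+\epsilon)^{-j}$ and $j\ge0$. Each range has its own infinite sequence of racks. In a rack of range $j$, bin $u$ has $\lfloor h(u)/x_j\rfloor$ slots. The number $\sigma_j$ of slots in such a rack satisfies
$$\sigma_j\ge(p-1)/x_j-2p\ge(p-3)/x_j.$$
Different steps below use independent parts of the shared random string.

**Algorithm Unknown-Sum-Packing$(\epsilon,n,i)$**

Input: the accuracy $\epsilon$, the number $n$, and an index $i$.

Output: the bin of item $i$.

Steps:

1. If $i$ is small and $a_i\le1/n$, output one fixed special bin and stop.
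2. If $i$ is in range $j$, obtain its integer $t$ by Lemma 19. Output the bin containing the $t$-th slot of range $j$, counting rack by rack, and stop.
3. Probe a shared sequence of independent uniform positions until a large item has been drawn for the second time. If this takes $T$ draws, let $g:=\lceil\epsilon^6n/T\rceil$.
4. Hash all indices independently and uniformly into $g$ groups. Read group $1$ and the group of $i$.
5. For each $j$, let $\hat n_j$ be $g$ times the number of items of range $j$ in group $1$. Call the first $\lfloor\hat n_j/\sigma_j\rfloor$ racks of range $j$ *offered*. List all offered racks, and deal them to the groups cyclically.
6. Pack the bundles of the group of $i$ as in Lemma 20, and output the bin containing $i$.

**End of Algorithm**

**Theorem 21.** *For every constant $\tau\in(0,1)$ there is a local algorithm for the class of all lists that uses $O(\log n)$ average probes and satisfies $E[A(S)]\le(\rho^*+\tau)Opt(S)+O(\log n)$.*

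**Proof.** All large items compute the same groups and the same offered racks. Each slot receives at most one item, and each gap at most one bundle. Hence the packing is feasible.

*Probes.* Let $s=\mathrm{size}(S)$, and let there be $n_L\le s/\epsilon$ large items. If $n_L>0$, then $T$ is negative binomial with $E[T]=2n/n_L$ and $E[1/(T-1)]=n_L/n$. Therefore
$$E[g]\le1+\epsilon^5s,\qquad E[n/g]\le2\epsilon^{-6}n/n_L.\tag{4}$$
The large items together make $O(\epsilon^{-6}n)$ expected probes. By Lemma 19, the items of each range make $O(\epsilon^{-2}n)$. The average is $O(\epsilon^{-6}+\epsilon^{-3}\log n)$.

*Bins.* We condition on $g$; if $n_L=0$, we take $g=1$ in the analysis. Let range $j$ contain $n_j$ items, and put $w_j=p/\sigma_j\le(1+5\epsilon)x_j$. If $s'$ is the total size of the small items, then $\sum_jw_j\le2$ and $\sum_jw_jn_j\le(1+7\epsilon)s'$. By the Cauchy–Schwarz inequality, the error $\Delta=\sum_jw_j|\hat n_j-n_j|$ satisfies
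$$E[\Delta]\le\sum_jw_j\sqrt{gn_j}\le2\sqrt{gs}.$$

Let $t_j\ge n_j$ be the largest integer given in range $j$, or $0$ if the range is empty. At most $(t_j-n_j+|\hat n_j-n_j|)/\sigma_j+2$ racks of this range are used but not offered. Over all ranges, these racks have at most $2\sum_jw_j(t_j-n_j)+2\Delta+4pC$ bins. By Lemma 19, the expectation of this number is $O(\epsilon s+\sqrt{gs}+pC)$.

The offered racks and the new bins are counted by Lemma 20. Each group has $V\le((1+7\epsilon)s'+\Delta)/g+p$, $E[Y]=(s-s')/g$ and $\mathrm{Var}(Y)\le s/g$. Thus
$$\max(m,V+Y)\le\frac{Opt(S)}g+\left(m-\frac{Opt(S)}g\right)^++\frac{7\epsilon s+\Delta}g+p+|Y-E[Y]|.$$
Sum over the groups, and use Lemma 12 and $\sqrt{gs}\le\epsilon s+g/\epsilon$. Given $g$, the expected total number of bins is at most
$$\rho^*Opt(S)+O(\epsilon s+\epsilon^{-4}g+pC).$$
By (4), $E[A(S)]\le(\rho^*+O(\epsilon))Opt(S)+O(\epsilon^{-4}+\epsilon^{-2}\log n)$. Take $\epsilon$ sufficiently small in terms of $\tau$. ∎

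## 9. Conclusions

The scale $n/s$, which governs the estimation of the optimum, also governs local access to a packing. Below this scale the two problems behave differently. Estimation in $\Sigma(s)$ stops at the factor $2$. Local packing approaches the ratio $1+\frac{\ln2}2$ at constant average cost, and no average cost $o(n/s)$ improves on it.

We have not optimized the dependence on $\tau$, and we have not bounded the running time or the number of shared random bits. It is also open whether a deterministic algorithm can approach the same ratio with constant average probes.
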